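# Bandit Slate Problems by Adding and Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kale, Reyzin and Schapire on non-stochastic bandit slate problems. The setting is theirs: for a known number $T$ of rounds, a learner picks $s$ out of $K$ actions and observes only their losses, which lie in $[-1,1]$ and are fixed in advance. We recover all four of their $O(\sqrt T)$ bounds on expected regret, for unordered and ordered slates, with and without policies, with the same constants and in polynomial time. Our algorithm adds a multiple of the observed rewards and a small constant to its weights, and then scales down each overfull group of weights once. It forms no loss estimates and solves no convex program. The regret analysis needs only elementary inequalities for the logarithm.

## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly takes one of $K$ actions and sees the reward of that action alone. A web page, however, has room for several advertisements at once. This led Kale, Reyzin and Schapire [10] to the **slate problem**, in which the learner takes $s$ distinct actions per round and sees the reward of each. In the **unordered** version a reward is attached to each action, and in the **ordered** version to each pair of a position and an action. The learner competes either with the best fixed slate or with the best of $N$ policies. The main theorem of [10] gives an efficient algorithm with regret $O(\sqrt T)$ in each of the four resulting cases.

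The usual proof estimates the unseen losses by importance weighting, applies an exponential update, and projects the result in relative entropy onto the convex hull of the slates. It needs a second-moment bound for the estimates and a Pythagorean inequality for the projection. For ordered slates, computing the projection means solving a convex program in every round.

Two observations make these steps unnecessary. First, once rewards are nonnegative, it suffices to play each action with probability *at least* its weight. The weights then have to obey only upper bounds. Scaling down to repair one upper bound cannot break another, so a single pass repairs them all.

Second, we can simply add $\eta$ times each observed reward to the corresponding weight, and add $\eta^2$ to every weight. The total weight added then records the learner's reward. Meanwhile the logarithm of each weight grows, in expectation, by at least $\eta$ times the reward of its action, however rarely that action is played. Comparing these two quantities gives the theorem.

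**Previous Work.** The unordered problem without policies was also solved by Uchiya, Nakamura and Kudo [15]. The simplest earlier proof we know that covers both kinds of slates is the mirror descent analysis of Audibert, Bubeck and Lugosi [2]. It dispenses with the uniform exploration of [10] but keeps the estimates and the projection, and it does not treat policies. Its bounds are sharper than those proved here: the constant is smaller, and another regularizer removes the logarithm. The perturbed-leader method of Neu and Bartók [13] avoids projections, but its bound is larger by a factor of $\sqrt s$.

Our ingredients have precedents. Adding rewards to weights is the reinforcement rule studied by Erev and Roth [7]. Our increment can also be read as the Prod update [6] applied to a biased estimate of the kind used in Exp3.P [3], with the importance weight cancelled. The closest work on this side is that of Zimmert and Marinov [16] for $s=1$. They show that a bias offsets the second-order error of Prod, and they give a separate algorithm without importance weights that has regret $O(\sqrt{KT\log T})$. The inequality for the logarithm in Lemma 3.2 is the one used by Neu [12] to analyze implicit exploration. We mix policies as in Exp4 [3] and share credit among them as in Soft-Bayes [14].

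For matrices, our trimming pass consists of the first two steps of the rounding procedure of Altschuler, Weed and Rigollet [1]. The closest work on this side is that of Ballu and Berthet [4], who use one row or column normalization per gradient step and bound the resulting infeasibility separately. Our potential is the unnormalized relative entropy familiar from [9, 11], and we draw slates by Birkhoff's decomposition [5]. Our contribution is to combine these ingredients so that there is no variance, projection error or infeasibility left to bound.

## 2 The problem and the main result

**Notation.** For a vector $\mathbf x$ and a set $Q$ of its coordinates, $x(Q)=\sum_{i\in Q}x_i$. A *quota* is a pair $(Q,b)$ with $b>0$, and $\mathbf x$ *obeys* it if $x(Q)\le b$. We write $\mathbb E_t$ for expectation conditioned on everything that precedes the random choice of the slate in round $t$.

**Problem Statement.** Let $1\le s\le K$. We view a slate of either kind as a set of $s$ out of $d$ *cells*.

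- **Unordered slates.** The cells are the actions, so $d=K$, and any $s$ of them form a slate. The quotas allow weight $1$ on each cell and weight $s$ in total.
- **Ordered slates.** The cells are the (position, action) entries of an $s\times K$ matrix, so $d=sK$. A slate has one cell in each row and at most one in each column. The quotas allow weight $1$ on each row and on each column.

A nonnegative vector on the cells is *feasible* if it obeys all the quotas. The indicator vector of a slate is feasible, and so is the vector with every entry $s/d$.

In round $t=1,\dots,T$, each cell $c$ has a loss $\ell_c(t)\in[-1,1]$. The learner picks a slate $S(t)$, observes the losses of its cells, and pays their sum. The regret is the learner's total loss minus that of the best fixed slate. We work with the rewards $g_c(t)=(1-\ell_c(t))/2\in[0,1]$, and write $G=\sum_t\sum_{c\in S(t)}g_c(t)$ for the learner's total reward. Since all slates have $s$ cells,

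$$\mathrm{Regret}_T=2\Big(\max_S\sum_t\sum_{c\in S}g_c(t)-G\Big).$$

**Competing with policies.** In each round, each of $N$ policies $\rho$ recommends a distribution over slates. It is presented as the vector $\boldsymbol\phi_\rho(t)$ of the cells' inclusion probabilities, which is feasible and sums to $s$. (In [10] this vector is divided by $s$.) The regret relative to the best policy is

$$\mathrm{Regret}_T=2\Big(\max_\rho\sum_t\boldsymbol\phi_\rho(t)\cdot\mathbf g(t)-G\Big).$$

**The result.** As in the analysis of [10], the horizon $T$ is known, and the losses and recommendations do not depend on the learner's random choices. Running times are per round and count arithmetic operations on real numbers.

**Theorem 2.1** (Kale, Reyzin and Schapire [10])**.** *In this setting, randomized algorithms attain the following bounds on $\mathbb E[\mathrm{Regret}_T]$. They take time $\mathrm{poly}(s,K)$ without policies and $\mathrm{poly}(s,K,N)$ with $N$ policies.*

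| | Unordered slates | Ordered slates | |
|---|---|---|---|
| *No policies* | $4\sqrt{sK\ln(K/s)\,T}$ | $4s\sqrt{K\ln(K)\,T}$ | *(Sec. 3)* |
| *$N$ policies* | $4\sqrt{sK\ln(N)\,T}$ | $4s\sqrt{K\ln(N)\,T}$ | *(Sec. 4)* |

In terms of $d$, the first row is $4\sqrt{sd\ln(d/s)T}$ and the second is $4\sqrt{sd\ln(N)T}$, so we treat both columns together. The only outside facts we use are Hall's marriage theorem [8] and the polynomial-time computability of bipartite matchings. If the adversary adapts to past play, our argument, like that of [10], gives the same bounds on the expected regret relative to each fixed slate or policy.

## 3 An algorithm for slates with no policies

### 3.1 Main ideas

We keep positive weights, add nonnegative amounts to them, and restore a fixed finite list of quotas by the procedure in Figure 1.

---

**Procedure** $\mathtt{Trim}(\mathbf w)$

Go through the quotas $(Q,b)$ once, in any order. If currently $w(Q)>b$, divide every weight in $Q$ by $r=w(Q)/b$. Return the resulting vector.

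---

Figure 1: The Trimming Procedure

Each quota holds just after its turn, and weights only decrease, so the output obeys all the quotas. The weights also remain positive. The following lemma bounds their logarithmic growth by the total weight added.

**Lemma 3.1.** *Let $A\subseteq\{1,\dots,n\}$ have size $m\ge1$ and satisfy $|A\cap Q|\le b$ for every quota $(Q,b)$. Let $w_i(1)=m/n$ for $i=1,\dots,n$, and let $\mathbf w(t+1)=\mathtt{Trim}(\mathbf w(t)+\boldsymbol\delta(t))$, where the vectors $\boldsymbol\delta(t)\ge0$ are arbitrary. Then*

$$\sum_{t=1}^T\sum_{i\in A}\ln\Big(1+\frac{\delta_i(t)}{w_i(t)}\Big)\;\le\; m\ln\frac nm+\sum_{t=1}^T\sum_{i=1}^n\delta_i(t).$$

*Proof.* Consider

$$\Phi(\mathbf w)=\sum_{i=1}^n w_i-\sum_{i\in A}(1+\ln w_i).$$

It starts at $m\ln(n/m)$, and it is never negative because $1+\ln y\le y$. A division in $\mathtt{Trim}$ lowers $w(Q)$ from $rb$ to $b$, with $r>1$, so it changes $\Phi$ by

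$$b-rb+|A\cap Q|\ln r\;\le\; b\,(1-r+\ln r)\;\le\;0.$$

Adding $\boldsymbol\delta(t)$ changes $\Phi$ by exactly $\sum_i\delta_i(t)-\sum_{i\in A}\ln(1+\delta_i(t)/w_i(t))$. Summing the changes proves the lemma. ∎

### 3.2 Unordered and ordered slates

Figure 2 gives the algorithm for both kinds of slates, with the quotas of Section 2. Its weight vector is always feasible, and Section 3.3 carries out step 1 for any feasible vector. If $d=s$ there is only one slate and no regret, so we assume $d>s$. Then $0<\eta\le1$, since $0<\ln(d/s)\le d/s$.

---

**Add-and-Trim Algorithm for Slates**

**Initialization:** Let $x_c(1)=s/d$ for every cell $c$, and let $\eta=\sqrt{\frac{s\ln(d/s)}{dT}}$.

**For** $t=1,2,\dots,T$:

1. Play a random slate $S(t)$ that contains each cell $c$ with probability at least $x_c(t)$.
2. Let $\Delta_c(t)=\eta^2+\eta\, g_c(t)$ for $c\in S(t)$, and $\Delta_c(t)=\eta^2$ for all other cells.
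3. Let $\mathbf x(t+1)=\mathtt{Trim}(\mathbf x(t)+\boldsymbol\Delta(t))$.

---

Figure 2: The Algorithm with No Policies

By step 2, the total weight added is

$$\sum_t\sum_c\Delta_c(t)=\eta G+\eta^2dT. \tag{1}$$

**Lemma 3.2.** *Suppose steps 1 and 2 are run with $0<\eta\le1$. For every cell $c$ with $x_c(t)>0$,*

$$\mathbb E_t\Big[\ln\Big(1+\frac{\Delta_c(t)}{x_c(t)}\Big)\Big]\;\ge\;\eta\,g_c(t).$$

*Proof.* Drop $c$ and $t$ from the notation. Since $1/y$ is convex and $0<\Delta\le2\eta$,

$$\ln\Big(1+\frac\Delta x\Big)=\int_x^{x+\Delta}\frac{dy}{y}\;\ge\;\frac{\Delta}{x+\Delta/2}\;\ge\;\frac{\Delta}{x+\eta}.$$

By step 1 and $0\le g\le1$, we have $\mathbb E_t[\Delta]\ge\eta^2+\eta gx\ge\eta g\,(x+\eta)$. ∎

To bound the regret, apply Lemma 3.1 with $n=d$, $m=s$ and $A=S^\star$, the best slate. Take expectations, using Lemma 3.2 on the left and (1) on the right:

$$\eta\sum_t\sum_{c\in S^\star}g_c(t)\;\le\; s\ln(d/s)+\eta\,\mathbb E[G]+\eta^2dT.$$

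Rearranging gives the first row of Theorem 2.1:

$$\mathbb E[\mathrm{Regret}_T]\;\le\;2\Big(\frac{s\ln(d/s)}{\eta}+\eta dT\Big)=4\sqrt{sd\ln(d/s)\,T}.$$

Each cell lies in two quotas, so steps 2 and 3 take $O(d)$ operations.

### 3.3 Drawing a slate

Step 1 is an application of Birkhoff's decomposition [5], whose proof we include.

**Lemma 3.3.** *Given a feasible $\mathbf x$, one can draw in $\mathrm{poly}(K)$ time a slate that contains each cell $c$ with probability at least $x_c$.*

*Proof.* In the ordered case, append $K-s$ zero rows to the matrix $\mathbf x$. While the entries total less than $K$, some row and some column both sum to less than $1$; raise their common entry until one of the two sums reaches $1$. After at most $2K$ steps we have a matrix $\mathbf B$ whose rows and columns all sum to $1$.

In a nonnegative square matrix whose rows and columns all sum to $\lambda>0$, any $k$ rows carry weight $k\lambda$, so their positive entries meet at least $k$ columns. Hall's theorem says that under this condition some permutation matrix is supported on the positive entries, and bipartite matching finds one. Subtract the largest multiple of it that leaves the matrix nonnegative. The row and column sums stay equal, and at least one more entry becomes zero. At most $K^2$ such steps express $\mathbf B$ as a convex combination of permutation matrices. Draw one according to its coefficient and keep its first $s$ rows. Cell $(i,j)$ is chosen with probability $B_{ij}\ge x_{ij}$.

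In the unordered case, apply this to the $s\times K$ matrix with every row equal to $\mathbf x/s$, whose row and column sums are at most $1$, and forget the order. Action $j$ occupies each of the $s$ positions with probability at least $x_j/s$, and these events are disjoint. ∎

## 4 Competing with policies

We now put the weights on the policies, with the single quota $\sum_\rho w_\rho\le1$. Each cell's increment, divided by $s$, is shared among the policies in proportion to their contributions to that cell. The algorithm is in Figure 3. Its vector $\mathbf x(t)$ is feasible, since it combines feasible vectors with nonnegative weights of total at most $1$.

---

**Add-and-Trim Algorithm for Slates with Policies**

**Initialization:** Let $w_\rho(1)=1/N$ for every policy $\rho$, and let $\eta=\sqrt{\frac{s\ln N}{dT}}$.

**For** $t=1,2,\dots,T$:

1. Let $\mathbf x(t)=\sum_\rho w_\rho(t)\boldsymbol\phi_\rho(t)$.
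2. Play $S(t)$ and form $\boldsymbol\Delta(t)$ by steps 1 and 2 of Figure 2.
3. Let $\displaystyle\delta_\rho(t)=\frac1s\sum_{c:\,x_c(t)>0}\frac{w_\rho(t)\,\phi_{\rho,c}(t)}{x_c(t)}\,\Delta_c(t)$ for every $\rho$.
4. Let $\mathbf w(t+1)=\mathtt{Trim}(\mathbf w(t)+\boldsymbol\delta(t))$.

---

Figure 3: The Algorithm with Policies

We may assume $0<\eta\le1$. If $\eta=0$ there is only one policy, and playing its recommendation through Lemma 3.3 earns at least its expected reward. If $\eta>1$, the claimed bound equals $4\eta dT$, which exceeds the largest possible regret $2sT$.

Since $w_\rho(t)>0$, the vector $\boldsymbol\phi_\rho(t)/s$ is a probability distribution on the cells with $x_c(t)>0$. Concavity of the logarithm and Lemma 3.2 therefore give

$$\mathbb E_t\Big[\ln\Big(1+\frac{\delta_\rho(t)}{w_\rho(t)}\Big)\Big]\;\ge\sum_{c:\,x_c(t)>0}\frac{\phi_{\rho,c}(t)}{s}\,\mathbb E_t\Big[\ln\Big(1+\frac{\Delta_c(t)}{x_c(t)}\Big)\Big]\;\ge\;\frac\eta s\,\boldsymbol\phi_\rho(t)\cdot\mathbf g(t).$$

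The shares of each cell in step 3 sum to $1$, so $\sum_\rho\delta_\rho(t)\le\frac1s\sum_c\Delta_c(t)$. Apply Lemma 3.1 with $n=N$, $m=1$ and $A=\{\rho^\star\}$, the best policy. Taking expectations and using (1),

$$\frac\eta s\sum_t\boldsymbol\phi_{\rho^\star}(t)\cdot\mathbf g(t)\;\le\;\ln N+\frac{\eta\,\mathbb E[G]+\eta^2dT}{s}.$$

Rearranging gives the second row of Theorem 2.1:

$$\mathbb E[\mathrm{Regret}_T]\;\le\;2\Big(\frac{s\ln N}{\eta}+\eta dT\Big)=4\sqrt{sd\ln(N)\,T}.$$

A round takes $O(Nd)$ operations and one use of Lemma 3.3. This completes the proof of Theorem 2.1. ∎

## 5 Conclusions and Future Work

All four bounds of [10] follow from one deterministic inequality for adding and trimming (Lemma 3.1) and one inequality about a single cell in a single round (Lemma 3.2).

Two questions remain. The first is whether an equally plain update can remove the logarithmic factor in the no-policies case, as mirror descent does in [2]. The second is whether anything like a single trimming pass works for families such as paths in a graph, whose natural description uses conservation laws instead of upper bounds.
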